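\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\\}

\begin{document}

\title{Undecidability of the order isotonicity of the metric projection onto a
simplicial cone
\thanks{{\it Key words and phrases:} simplicial cones, isotone projections,
invariant cones, undecidability.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A.~B. N\'emeth and S.~Z. N\'emeth asked for an order, induced by a proper cone,
which makes the metric projection onto a given cone isotone. For simplicial
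cones they found a necessary sign condition on the Gram matrix. We show that in
large dimensions this condition cannot be completed to a finite test. No
algorithm decides whether a rational simplicial cone admits such an order, and
no semialgebraic condition on the Gram matrix characterizes the cones which do.
Moreover, some rational simplicial cones admit an order, but no semialgebraic
one.
\end{abstract}

\section{Introduction}

Write $\lng\cdot,\cdot\rng$ and $\|\cdot\|$ for the standard inner product and
norm of $\R^m$, and $P_K$ for the nearest point map of a closed convex set $K$.
A proper cone $L$ orders the space by $x\le_Ly\Leftrightarrow y-x\in L$. The
set $K$ is \emph{$L$-isotone} if $x\le_Ly$ implies $P_Kx\le_LP_Ky$.

In most work on this notion the order is prescribed. Isac and N\'emeth
\cite{IN} treated the case $L=K$: a proper cone is isotone for its own order
exactly when it is simplicial and its inner facet normals form non-acute
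angles. The isotone sets of the coordinatewise order, of the Lorentz cone and
of its extensions were studied in \cite{NO,NN13,NN16a,NZ}.

A.~B. N\'emeth and S.~Z. N\'emeth \cite{NN16} reversed the question, so that
$K$ is given and $L$ is unknown. Let us call $K$ \emph{orderable} if it is
$L$-isotone for some proper cone $L$. By Propositions 2 and 3 of \cite{NN16},
the Gram matrix of the generators of an orderable simplicial cone becomes
entrywise nonnegative after some generators change sign. Like the criterion of
\cite{IN}, this is a finite test. It suggests the following question.

\medskip
{\bf Problem:} \emph{Can the orderability of a simplicial cone be decided from
its generators? If an order exists, is there one given by finitely many
polynomial inequalities?}
\medskip

Both answers are negative in every sufficiently large dimension (Corollaries
\ref{undec} and \ref{noalg}). They follow from Theorem \ref{main}, which turns
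the nonnegativity of an arbitrary weighted automaton into the orderability of a
simplicial cone.

The closest earlier result known to us is due to Protasov \cite{Pr}: the
existence of a common invariant cone is undecidable for general families of
integer matrices. (See \cite{MP} for recent algorithms which succeed on many
families.) Orderability is a special case of that problem, but its
undecidability does not follow. Here the matrices are $m$ orthogonal
projections onto hyperplanes of $\R^m$ with independent normals. Suitable
limits of their products can imitate arbitrary matrices. The difficulty is to
ensure that all the other products create no additional obstruction.

We rely on the description of isotone sets in \cite{NN13} and on the
undecidability of the emptiness problem for probabilistic automata.

\section{The terminology}

A \emph{proper cone} is a closed convex cone with interior points which
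contains no line. A \emph{simplicial cone} is the conical hull of a basis; it
is \emph{rational} if the basis can be taken rational. Its \emph{facet
projections} are the orthogonal projections onto the spans of its facets. A set
is \emph{semialgebraic} if it is a finite Boolean combination of sets given by
real polynomial inequalities.

An \emph{automaton} $\mc A$ with $D$ states consists of real $D\times D$
matrices $Y_1,Y_2$ and vectors $\mathbf i,\mathbf o\in\R^D$. Its \emph{values}
are the numbers
\[f(i_1\dots i_k)=\lng\mathbf o,Y_{i_k}\cdots Y_{i_1}\mathbf i\rng,
\qquad k\ge0,\quad i_1,\dots,i_k\in\{1,2\}.\]
It is \emph{nonnegative} if all its values are nonnegative, and
\emph{normalized} if $Y_1,Y_2,\mathbf i,\mathbf o$ have norm at most $1$.
Normalizing by positive rational factors preserves the signs of the values.

Let $P_1,\dots,P_k$ be projections. A word $i_1i_2\dots$ and a vector $v_0$
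define the \emph{trajectory} $v_t=P_{i_t}v_{t-1}$. A \emph{sweep} is a word
which contains all $k$ letters, while none of its proper prefixes does. Every
finite word consists of sweeps followed by a word omitting a letter.

The next lemma is essentially known \cite{Ha,GT}. We include a proof because we
need the uniformity of the constants.

\begin{lemma}\label{sweep}
Let $u_1,\dots,u_k$ be linearly independent unit vectors and $P_i$ the
orthogonal projection onto $u_i^\perp$. There are $q<1$ and $T$, depending only
on $k$ and on a positive lower bound for the eigenvalues of the Gram matrix,
such that:
\begin{enumerate}
\item[(i)] a product containing every $P_i$ has norm at most $q$ on the span of
the $u_i$;
\item[(ii)] for every word, $Q_t=P_{i_t}\cdots P_{i_1}$ satisfies
$\sum_t\|Q_t-Q_{t-1}\|\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Let $q',T'$ be the constants for $k-1$ vectors.
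Write the product in (i) as $Q''P_iQ'$, where $Q'$ contains exactly the other
projections. Suppose that it reduces the squared norm of a unit vector $x$ of
the span by $\eta^2$, where $\eta\ge0$. The component $x'$ of $x$ in the span
of the $u_j$, $j\ne i$, satisfies $(1-q'^2)\|x'\|^2\le\eta^2$. Hence
$Q'x=x+O(\eta)$. Also $|\lng Q'x,u_i\rng|\le\eta$. Thus
$\lng x,u_j\rng=O(\eta)$ for all $j$, which bounds $\eta$ from below. In (ii),
the sweep or final part which follows $j$ sweeps contributes at most
$(T'+1)q^j$.
\end{proof}

In particular, the projection onto the span of any face of a simplicial cone is
a limit of products of facet projections.

\section{Preliminary results}

The first tool is a special case of the results of \cite{NN13}; see also
Theorem 2 of \cite{NN16}.

\begin{theorem}\label{facet}
Let $K$ be a simplicial cone and $L$ a proper cone. Then $K$ is $L$-isotone if
and only if every facet projection of $K$ maps $L$ into $L$.
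\end{theorem}

Indeed, the continuous piecewise linear map $P_K$ is isotone exactly when its
linear pieces preserve $L$, and these are the projections onto the spans of the
faces.

The second tool goes back to Nasu and Honda; see \cite{Ro} for its history. By
Theorem 1(c) of Rote \cite{Ro}, it is undecidable whether a rational
probabilistic automaton with $18$ states and two letters accepts some word with
probability greater than $1/18$. Its matrices are stochastic, so the threshold
can be absorbed in $\mathbf o$. This gives:

\begin{theorem}\label{pfa}
No algorithm decides whether a rational automaton with $18$ states is
nonnegative.
\end{theorem}

\section{Isotone projection onto a simplicial cone}

In our main result the cone is fixed and the inner product varies. The proof
occupies Sections \ref{constr}--\ref{pos}.

\begin{theorem}\label{main}
Let $D\ge1$ and $m=24D+36$. There are a rational simplicial cone
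$K\subset\R^m$ and an affine map $\mc A\mapsto\Sigma_{\mc A}$ with rational
coefficients, from normalized automata with $D$ states to positive definite
$m\times m$ matrices, with the following property: $K$ is orderable for the
inner product $\lng\cdot,\Sigma_{\mc A}\,\cdot\rng$ if and only if $\mc A$ is
nonnegative.
\end{theorem}

To pass to larger dimensions, note that the orthogonal sum $K'$ of $K$ and an
orthant is orderable if and only if $K$ is. If $L$ serves for $K$, its sum with
the orthant serves for $K'$. If $L'$ serves for $K'$ and $V$ is the span of
$K$, then $L'\cap V=P_VL'$ serves for $K$.

\begin{corollary}\label{undec}
Fix $m\ge1872$. No algorithm decides whether a rational simplicial cone in the
standard Euclidean space $\R^m$ is orderable.
\end{corollary}

\begin{proof}
Take $D=18$. The cone $K\subset\R^{468}$ and the affine map of Theorem
\ref{main} are fixed finite data. Given a rational normalized $\mc A$,
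diagonalize the form $\Sigma_{\mc A}$ over $\mathbb Q$ and write each
coefficient as a sum of four rational squares. This computes a rational
isometric embedding into $\R^{1872}\subset\R^m$. Add a rational orthant in the
orthogonal complement of the image and apply Theorem \ref{pfa}.
\end{proof}

\begin{corollary}\label{noalg}
For $m\ge1872$ there is an orderable rational simplicial cone in $\R^m$ which
is not $L$-isotone for any semialgebraic proper cone $L$. In particular, $L$
cannot be polyhedral, spectrahedral or an extended Lorentz cone.
\end{corollary}

\begin{proof}
We use the standard argument of two simultaneous searches. Given a rational
simplicial cone and $j$, consider the statement that its facet projections
preserve a proper cone described by at most $j$ real polynomials of degree at
most $j$. This is a first order sentence over the reals, so it is decidable
\cite{Ta}. For the cone obtained from $\mc A$ above, test $j=1,2,\dots$ while
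also searching for a negative value of $\mc A$. If the corollary were false,
exactly one search would always succeed, contrary to Theorem \ref{pfa}.
\end{proof}

\begin{corollary}\label{gram}
For $m\ge108$ the Gram matrices of the generators of the orderable simplicial
cones in $\R^m$ do not form a semialgebraic set.
\end{corollary}

\begin{proof}
For $0<t\le1$ take the normalized automaton
\[Y_1=Y_2=\frac14\begin{pmatrix}1&0&0\\1&1&0\\1&2&1\end{pmatrix},\quad
\mathbf i=(1,0,0)^\top,\quad
\mathbf o=\frac13\Big(1-\frac{t^2}9,-2t,t^2\Big)^\top.\]
Its value on words of length $k$ has the sign of $(k-1/t)^2-1/9$. So the
parameters $t$ for which it is nonnegative form a set with infinitely many
components. The corresponding Gram matrix is a polynomial in $t$, and a
semialgebraic subset of $\R$ has only finitely many components.
\end{proof}

\section{The construction of the cone}\label{constr}

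Let $E=\R^2\times\R^7\times\R^{6D}$ and $d=\dim E$. Write its vectors as
$v=(\tau,\sigma,c,x)$ and put
\[n=\tfrac1{\sqrt2}(1,1,0,0),\qquad w=\tfrac1{\sqrt2}(1,-1,0,0),\]
\[N(v)=\lng n,v\rng,\qquad
C(\varrho)=\{v:\|v-N(v)n\|\le\varrho N(v),\ N(v)\ge0\}.\]
Let $J$ be the orthogonal projection onto the span of $n$ and $w$, and let
$z(v)=v-Jv$.

\begin{lemma}\label{block}
For every $\eps\in(0,1)$ there is a rational basis $u_1,\dots,u_d$ of $E$, with
$u_2,\dots,u_d\perp n$, such that the orthogonal projections $P_s$ onto
$u_s^\perp$ satisfy $\|P_sw\|\le\eps$, and every trajectory with
$0\ne v_0\in C(\varrho)$, $0\le\varrho\le4$, satisfies:
\begin{enumerate}
\item[(a)] $v_t\in C(\varrho+\eps)$;
\item[(b)] $N(v_{t+1})\ge(1-\eps)N(v_t)>0$, and
$N(v_t)\le(1+\eps)N(v_{t'})$ for $t'\le t$;
\item[(c)] $v_t\in C(\eps)$ whenever $N(v_t)\le N(v_0)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose rational vectors $f_1,\dots,f_d\in n^\perp$, any $d-1$ of them
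independent, each at an angle less than $\eps/2$ from $w$. Put
$u_1=f_1+\eta n$ and $u_s=f_s$ for $s\ge2$, where $\eta>0$ is small and
$\eta n$ is rational. Then $\|P_sw\|\le\eps$. In this proof the constants may
depend on the $f_s$.

For each $s$ the vectors $u_j$, $j\ne s$, are orthogonal to a unit vector
$n+O(\eta)$, and Lemma \ref{sweep}(i) holds for them with $q<1$ independent of
small $\eta$. Call $\|v-N(v)n\|/N(v)$ the slope of $v$. Suppose that $v$ has
slope $\varrho'\le5$, and apply a word omitting $s$. The component along that
unit vector is fixed and the norm of the other component does not increase. So
$N$ is multiplied by $1+O(\eta)$, and the new slope is at most
$\varrho'+O(\eta)$. It is at most $q\varrho'+O(\eta)$ if all the other letters
occur.

Consequently each sweep multiplies $N$ by $1+O(\eta)$. After $j$ sweeps, and
during the next one, the slope is at most $q^j\varrho+O(\eta)$. This gives (a)
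and the first part of (b). It also gives (c), since halving $N$ takes at least
a constant times $1/\eta$ sweeps.

For the rest of (b), start counting sweeps at time $t'$. During the first
$\lceil\eta^{-1/2}\rceil$ of them $N$ changes by a factor $1+O(\sqrt\eta)$. At
their end the slope is $O(\eta)$. From then on we use that $N(v_t)\le\|v_t\|$
and that the norm does not increase.
\end{proof}

\noindent{\bf The parameters.}
From now on all $O$-constants are absolute, and $\eps>0$ is a sufficiently
small rational number. For $\alpha=0,1,2,3$ in turn, apply Lemma \ref{block}
with the tolerance
\[\eps_0=\eps,\qquad\eps_\alpha=\eps/(T_0+\dots+T_{\alpha-1})\quad(\alpha\ge1).\]
This gives a basis $(u_{\alpha s})$, projections $P_{\alpha s}$ of $E$, and an
integer $T_\alpha\ge1$ for which Lemma \ref{sweep}(ii) holds. Put
\[T=T_0+\dots+T_3,\qquad\delta=\eps^2/T,\qquad\omega=\delta^4,\qquad
\lambda=\eps\omega/T^4.\]
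None of these choices depends on the automaton. Write the vectors of
$\R^m=E^4$ as $r=(r^0,\dots,r^3)$, let $\iota_\alpha$ embed $E$ as the
$\alpha$-th factor, and put
\[K=\{r:\lng u_{\alpha s},r^\alpha\rng\ge0\text{ for all }\alpha,s\}.\]

\noindent{\bf The paths.}
A \emph{path} is a word in $0,1,2,3$ whose consecutive letters differ. The
triples
\[012,\quad123,\quad230,\quad301,\quad302,\quad021,\quad213,\quad130\]
are \emph{allowed}. The other paths of three letters are \emph{forbidden};
there are seven with each middle letter. The reversal of an allowed triple is
forbidden. A path of at least three letters is \emph{forward} if all its
triples are allowed. Equivalently, it is a factor of a concatenation of the
\emph{laps} $a=0123$ and $b=0213$.

We recode $\mc A$ in laps. On $\R^{6D}=(\R^D)^6$ put
\[X_ax=(0,0,0,x_3,x_4,x_5),\qquad
X_bx=\tfrac12(0,x_1,x_2+Y_1x_4+Y_2x_5,0,0,0),\]
$\bar{\mathbf i}=(\mathbf i,0,\dots,0)$ and
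$\bar{\mathbf o}=(0,\dots,0,\mathbf o)$. All four have norm at most $1$. For a
sequence of laps let
\[g(\ell_1\dots\ell_j)=
\lng\bar{\mathbf o},X_{\ell_j}\cdots X_{\ell_1}\bar{\mathbf i}\rng.\]
Then
\begin{equation}\label{code}
g(bb\,a^{i_1}b\cdots a^{i_k}b\,aaa)=2^{-k-2}f(i_1\dots i_k),
\qquad i_1,\dots,i_k\in\{1,2\},
\end{equation}
and $g$ vanishes on all other sequences.

\medskip
\noindent{\bf The inner product.}
Write $r^\alpha=(\tau^\alpha,\sigma^\alpha,c^\alpha,x^\alpha)$, and label the
coordinates of $c^\beta$ as $c^{\alpha\beta\gamma}$ by the forbidden triples
with middle letter $\beta$. Let $\theta_{\alpha\beta}=\theta_{\beta\alpha}$
equal $1$, except that $\theta_{01}=1-\delta$ and $\theta_{02}=1+\delta$.
Define the symmetric matrix $M$ by
\begin{align*}
\tfrac12\lng r,Mr\rng={}&\sum_{\alpha<\beta}
(\tau^\alpha\tau^\beta+\theta_{\alpha\beta}\sigma^\alpha\sigma^\beta)
+\delta\sum_{\alpha\beta\gamma\text{ forbidden}}
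c^{\alpha\beta\gamma}(\tau^\alpha+\sigma^\gamma)\\
&+\delta^2\big(\lng x^1,X_ax^0\rng+\lng x^2,X_bx^0\rng+\lng x^1,x^2\rng
+\lng x^0+x^1+x^2,x^3\rng\big)\\
&+\delta^2\big(\tau^3\lng\bar{\mathbf i},x^0\rng
+\sigma^0\lng\bar{\mathbf o},x^3\rng\big).
\end{align*}
Its diagonal blocks vanish, and its other blocks satisfy
$M_{\beta\alpha}=J+O(\delta)$. We take
\[\Sigma=\Sigma_{\mc A}=I+\lambda M.\]
This matrix is positive definite and affine in $\mc A$. The symbols
$\lng\cdot,\cdot\rng$ and $\|\cdot\|$ keep their standard meaning.

Put $G=\Sigma^{-1}$ and $y^\beta(r)=(\Sigma r)^\beta$. For the new inner
product the facet projections of $K$ are
\begin{equation}\label{proj}
\hat P_{\alpha s}r=r-\frac{\lng u,r^\alpha\rng}{\lng u,G_{\alpha\alpha}u\rng}
\,G\iota_\alpha u,\qquad u=\frac{u_{\alpha s}}{\|u_{\alpha s}\|}.
\end{equation}
We call the index $\alpha s$ an \emph{$\alpha$-letter}. By (\ref{proj}),
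\emph{only $\beta$-letters change $y^\beta$}. The projection onto
$\iota_\beta E$ is $\Pi_\beta r=\iota_\beta y^\beta(r)$. Hence
\begin{equation}\label{flat}
\Pi_\beta\iota_\alpha v=\lambda\,\iota_\beta M_{\beta\alpha}v
\qquad(\beta\ne\alpha).
\end{equation}

\noindent{\bf The recursion.}
Along a path $\alpha_0\dots\alpha_k$ consider vectors
\begin{equation}\label{chain}
\tilde v_j=M_{\alpha_j\alpha_{j-1}}v_{j-1},\qquad v_j=\tilde v_j+e_j
\qquad(1\le j\le k).
\end{equation}
Put $e_0=z(v_0)$, and denote the first two coordinates of $v_j$ and
$\tilde v_j$ by $\tau_j,\sigma_j$ and $\tilde\tau_j,\tilde\sigma_j$.
Eliminating the coordinates $c$ and $x$ gives
\begin{equation}\label{rec}
\tilde\sigma_k=\theta_{\alpha_{k-1}\alpha_k}\sigma_{k-1}
+\delta^2\chi_k\tau_{k-2}+\sum_{j\le k-2}\delta^{2(k-j)}F_{jk}\tau_j+R_k.
\end{equation}
The terms have the following meaning.
\begin{itemize}
\item The second term passes from $\tau$ to $\sigma$ through $c$. Here
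$\chi_k=1$ if $k\ge2$ and $\alpha_{k-2}\alpha_{k-1}\alpha_k$ is forbidden, and
$\chi_k=0$ otherwise.
\item The sum passes from $\tau$ to $\sigma$ through $x$, and $|F_{jk}|\le1$.
If $\alpha_j\dots\alpha_k=3\,\ell_1\dots\ell_i\,0$ with laps
$\ell_1,\dots,\ell_i$, then $F_{jk}=g(\ell_1\dots\ell_i)$. On the other forward
paths $F_{jk}=0$.
\item $R_k=\sum_{j<k}O(\delta^{k-j})(|\sigma_j|+\|e_j\|)$ collects what returns
from $\sigma$ through $c$ or $x$, and the effect of the $z(e_j)$.
\end{itemize}
Since $M$ is symmetric, the same formula holds with $\tau$ and $\sigma$
interchanged, with $1$ in place of $\theta$, and with $\chi$ and $F$ evaluated
on the reversed paths.

The idea is now as follows. Forward paths run the automaton and add its values
to $\sigma$. The laps $a$ damp $\sigma$ and the laps $b$ amplify it, so one
negative value destroys every order. A forbidden triple increases $\sigma$. A
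single projection $P_{\alpha s}$ nearly annihilates $w$, so it nearly equalizes
$\tau$ and $\sigma$. Thus both ways of departing from the intended products
lead into the interior of the quadrant $\tau,\sigma\ge0$.

\section{The case of an automaton with a negative value}

\begin{proposition}\label{neg}
If $\mc A$ has a negative value, then $K$ is not orderable.
\end{proposition}

\begin{proof}
Take a sequence of laps $U$ of the form (\ref{code}) with $g(U)<0$. Follow
(\ref{chain}) along the forward path $3\,a^i\,U\,b^j$, with $v_0=n$ and without
perturbations.

This path has no factor $03$ and no factor $\alpha\beta\alpha$. Hence the
remainders in (\ref{rec}) and in its counterpart for $\tau$ vanish, and
$\tau_1=\tau_0$, $\tau_k=\tau_{k-1}+\delta^2\sigma_{k-2}$. The only factor of
$a^iUb^j$ on which $g$ does not vanish is $U$. So at the first letter after $U$
the coordinate $\sigma$ equals
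\[C_U(1-\delta)^i\sigma_0+C'_U\,g(U)\,\tau_{4i},\]
where $C_U,C'_U>0$ do not depend on $i$, and $\tau_{4i}\ge\tau_0>0$. Fix $i$ so
large that this is negative. Each further lap $b$ multiplies $\sigma$ by
$1+\delta$. Thus $\sigma$, and with it $\tau$, tends to $-\infty$. For large
$j$ the path therefore ends at $\alpha_k=3$ with $N(v_k)<0$.

Suppose that $K$ is $L$-isotone. The vector $e=\iota_3n$ spans the line of an
edge of $K$. Let $\Pi$ be the projection onto this line. By Theorem \ref{facet}
and Lemma \ref{sweep}, $L$ is invariant under $\Pi$ and all the $\Pi_\beta$.
Since $\Pi L\ne\{0\}$, one of $\pm e$ lies in $L$. By (\ref{flat}),
\[\Pi\,\Pi_{\alpha_k}\cdots\Pi_{\alpha_1}e=\lambda^kN(v_k)e.\]
So both of $\pm e$ lie in $L$, which is impossible.
\end{proof}

\section{The case of a nonnegative automaton}\label{pos}

In this section $\mc A$ is nonnegative, so $g\ge0$. We first treat products of
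the $\Pi_\beta$, and then arbitrary products of facet projections.

The \emph{margin} of $v\in E$ is $\mar v=\min\{\tau,\sigma\}$. Suppose that in
(\ref{chain})
\[0\ne v_0\in C(1/2),\qquad\|e_j\|\le|\mar\tilde v_j|/10\quad(1\le j\le k).\]
Then we call $v_k$ \emph{admissible at $\alpha_k$}, with \emph{history}
$\alpha_0\dots\alpha_k$. Positive multiples of an admissible vector are
admissible. A path is \emph{regular} if it or its reversal is forward. It is
\emph{critical} if it has at least seven letters and the last seven form a
regular path.

\begin{lemma}\label{adm}
If $v$ is admissible at $\alpha$, then $\mar v>0$, $\|z(v)\|\le N(v)/2$, and
$\mar(M_{\gamma\alpha}v)\ge\frac12\mar v$ for $\gamma\ne\alpha$. If its history
is not critical, then $\mar v\ge\delta^3N(v)$.
\end{lemma}

\begin{proof}
Put $A_k=\sigma_{k-1}+\delta^2\chi_k\tau_{k-2}$. We prove by induction that
\begin{equation}\label{grow}
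\tilde\sigma_k\ge\tfrac34A_k,\qquad\sigma_k\ge\tfrac12A_k>0,\qquad
\|e_k\|\le\tfrac19\mar v_k\qquad(k\ge1),
\end{equation}
together with the corresponding inequalities for $\tau$. At the start,
$\mar v_0\ge N(v_0)/3$ and $\|e_0\|\le2\mar v_0$.

By the induction hypothesis, $\tau_j$ and $\sigma_j$ lose at most a factor $2$
in each earlier step. Hence $R_k=O(\delta)\sigma_{k-1}$. If $F_{jk}<0$, then
$\alpha_j\dots\alpha_k$ contains a forbidden triple, ending at some index
$i\in[j+2,k]$. We have $\tau_j\le2^{i-2-j}\tau_{i-2}$. If $i=k$, then
$\delta^2\tau_{i-2}\le A_k$. If $i<k$, then
$\delta^2\tau_{i-2}\le2\sigma_i\le2^{k-i}A_k$. In both cases
$\delta^2\tau_j\le2^{k-j}A_k$, so the negative terms of the sum in (\ref{rec})
total $O(\delta^2)A_k$. Thus $\tilde\sigma_k\ge(1-O(\delta))A_k$. The same
argument applies to $\tilde\tau_k$, and the bound on $e_k$ in the definition
gives the rest of (\ref{grow}).

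Since $M_{\beta\alpha}=J+O(\delta)$, a second induction gives
$\|z(v_k)\|\le N(v_k)/2$ and $N(v_k)\le2N(v_{k-1})$. Only the last assertion
remains.

If the history has fewer than seven letters, the margin is at least a constant
times $N(v)$. If it is longer and not critical, its last seven letters contain
a forbidden triple and a triple whose reversal is forbidden. By (\ref{grow}),
the first raises $\sigma$ and the second raises $\tau$ to at least a constant
times $\delta^2N$. At most four steps follow each of them.
\end{proof}

Call a path $\pi$ \emph{$\beta$-safe} if no path $\pi\pi'$ is critical, where
$\pi'$ omits $\beta$ and may be empty. This property is inherited by
extensions which omit $\beta$.

\begin{lemma}\label{safe}
A path of one letter is $\beta$-safe for every $\beta$. For each path $\pi$
ending in $\alpha$, one of the following holds:
\begin{enumerate}
\item[(i)] there is $\beta\ne\alpha$ such that $\pi\gamma$ is $\beta$-safe for
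all $\gamma\ne\alpha,\beta$;
\item[(ii)] $\alpha\in\{0,3\}$ and, for both labellings
$\{\beta,\beta'\}=\{1,2\}$, the paths $\pi\gamma$
$(\gamma\ne\alpha,\beta,\beta')$ and $\pi\beta'\gamma$
$(\gamma\ne\beta,\beta')$ are $\beta$-safe.
\end{enumerate}
\end{lemma}

\begin{proof}
A regular path which omits a letter has at most four letters. So if $\pi\pi'$
is critical and $\pi'$ omits a letter, then $\pi$ has at least three letters,
and its last three followed by $\pi'$ form a regular path. This proves the
first assertion. It also gives (i), with any $\beta\ne\alpha$, unless $\pi$
ends in a regular triple.

A regular triple determines the direction and the position in the lap. Usually
it has a unique regular continuation $\beta$, and (i) holds. The exceptions are
the forward triples ending in $0$ and the reversed ones ending in $3$. They are
continued by $12$ or $21$, which gives (ii).
\end{proof}

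We turn to the facet projections. Fix an index $\alpha$, the \emph{source}, and
write $r^\alpha=v$ and $r^\gamma=\lambda\rho^\gamma$ for $\gamma\ne\alpha$.
Letting $\lambda\to0$ in (\ref{proj}) gives the following \emph{model}:
\begin{itemize}
\item the letter $\alpha s$ replaces $v$ by $P_{\alpha s}v$ and adds
$M_{\gamma\alpha}(v-P_{\alpha s}v)$ to each $\rho^\gamma$;
\item the letter $\gamma s$, $\gamma\ne\alpha$, replaces $\rho^\gamma$ by
$P_{\gamma s}\rho^\gamma$.
\end{itemize}
From now on $(v_t,\rho^\gamma_t)$ is a trajectory of the model, and $r_t$ is
the trajectory of (\ref{proj}) with the same start and the same word.

\begin{lemma}\label{model}
If $v_0$ and the $\rho^\gamma_0$ are $O(1)$, then for every word and every $t$
\[\rho^\gamma_t=O(T^2),\qquad r^\alpha_t=v_t+O(\eps\omega),\qquad
r^\gamma_t=\lambda\big(\rho^\gamma_t+O(\eps\omega)\big).\]
\end{lemma}

\begin{proof}
Let $\phi_t$ be the inner product of the unit vector $u$ of the $t$-th letter
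with the component, $v$ or $\rho^\gamma$, on which it acts. In the model,
$\sum_t\|v_t-v_{t-1}\|\le T\|v_0\|$. Also $\rho^\gamma$ is a sum of
trajectories of the $P_{\gamma s}$, started at $\rho^\gamma_0$ and at the
increments $M_{\gamma\alpha}(v_{t-1}-v_t)$. So, by Lemma \ref{sweep}, the norm
of the state and $\sum_t|\phi_t|$ are at most $B=O(T^2)$ times the initial
norm.

We have $G=I-\lambda M+O(\lambda^2)$. Hence, in the variables $v,\rho^\gamma$,
a true step is a model step plus an error $O(\lambda)|\phi_t|$. Propagate each
error by the model. For the true trajectory this gives
$\sum|\phi_t|\le O(B)+O(\lambda B)\sum|\phi_t|$, so $\sum|\phi_t|=O(B)$. The two
trajectories therefore differ by $O(\lambda B^2)=O(\eps\omega)$.
\end{proof}

Let $\mc K_\gamma$ be the smallest closed convex cone which contains $C(1/4)$
and is invariant under all the $P_{\gamma s}$. By Lemma \ref{block}(a),
$\mc K_\gamma\subset C(1/2)$. The next lemma is the reason for giving the four
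bases very different tolerances.

\begin{lemma}\label{filter}
In the model, let $0\ne v_0\in C(3)$ lie in some $u_{\alpha s}^\perp$. Fix
$\gamma\ne\alpha$ and put
$\Delta_t=\dist(\rho^\gamma_t,\mc K_\gamma)/N(v_t)$. If $\Delta_0\le1/10$, then
$\Delta_t\le3\Delta_0+O(\eps)$ for all $t$. Moreover, $\Delta_t=O(\eps)$ from
the first time at which $N(v_t)\le N(v_0)/2$.
\end{lemma}

\begin{proof}
Let $N(v_0)=1$, and let $k$ be not later than the first time at which
$N(v_t)\le1/2$. Denote by $S_t$ the product of the projections $P_{\gamma s}$
used at the times $t+1,\dots,k$. Then
\[\rho^\gamma_k=S_0\rho^\gamma_0+Z+O(\delta T_\alpha),\qquad
Z=\sum_{t=1}^kS_tJ(v_{t-1}-v_t).\]
The numbers $\nu_t=\|S_t^\top n\|\le1$ are nondecreasing, and the numbers
$\mu_t=\min_{t'\le t}N(v_{t'})$ are nonincreasing. Both $S_tn$ and $S_t^\top n$
lie in $C(\eps_\gamma)$, and they have the same $N$. Each $v_t$ is fixed by
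some $P_{\alpha s}$, so $\lng w,v_t\rng=O(\eps_\alpha)$. Together with Lemma
\ref{block}(b) this gives
\[S_tn=\nu_tn+O(\eps_\gamma),\qquad Jv_t=\mu_tn+O(\eps_\alpha).\]
We claim that
\begin{equation}\label{Z}
Z=\sum_{t=1}^k\nu_t(\mu_{t-1}-\mu_t)\,n+O(\eps).
\end{equation}

Suppose first that $\alpha>\gamma$. Lemma \ref{sweep}(ii), transposed, gives
$\sum\|S_t-S_{t-1}\|\le T_\gamma$. Summing by parts, we may replace $Jv_t$ by
$\mu_tn$ at the cost $O(\eps_\alpha T_\gamma)=O(\eps)$. Since $\mu_t$ is
monotone, replacing $S_tn$ by $\nu_tn$ then costs $O(\eps_\gamma)$.

Next suppose that $\alpha<\gamma$. If the product $S_t$ is not empty, then
$\|S_tw\|\le\eps_\gamma$, so $S_tJ=\nu_tnn^\top+O(\eps_\gamma)$. Making this
replacement costs $O(\eps_\gamma T_\alpha)=O(\eps)$. The terms with empty $S_t$
telescope, so the same replacement in them costs $O(\eps_\alpha)$. Since
$\nu_t$ is monotone, summation by parts now replaces $N(v_t)$ by $\mu_t$ at the
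cost $O(\eps_\alpha)$. This proves (\ref{Z}).

The coefficient of $n$ in (\ref{Z}) is at least $\nu_0(1-\mu_k)$. Therefore
\[\rho^\gamma_k\in S_0\big(\rho^\gamma_0+(1-\mu_k)n\big)+\R_+n+O(\eps).\]
As $N(v_k)\ge(1-\eps)/2$, we get $\Delta_k\le3\Delta_0+O(\eps)$. If
$N(v_k)\le1/2$, then $e+(1-\mu_k)n\in C(1/4)$ for all $\|e\|\le1/10$. In that
case $\Delta_k=O(\eps)$, with a constant independent of $\Delta_0$, and
$v_k\in C(\eps)$. So the argument can be restarted at each halving of $N$.
\end{proof}

We now define a family of vectors which the facet projections keep decomposing
into members of the same family. Let $r$ have source $\alpha$ and
$N(r^\alpha)=1$. We say that $r$ is \emph{anchored at $\beta\ne\alpha$} if
\[y^\beta(r)=2\lambda h,\quad\text{where $h$ is admissible at $\beta$, }
N(h)=1,\ \|z(h)\|\le\eps.\]
Let $\xi$ be a word in the letters $\gamma s$. We call $r$ and its positive
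multiples \emph{pieces for $\xi$} in the following three cases, where
$v=r^\alpha$.
\begin{enumerate}
\item[I.] $v$ is admissible at $\alpha$, and $r^\gamma=0$ for
$\gamma\ne\alpha$.
\item[II.] $\|v-n\|\le1/100$, and $\|r^\gamma\|\le\lambda/100$ for all
$\gamma\ne\alpha$, except possibly for one index $\beta$ at which $r$ is
anchored.
\item[III.] $r$ is anchored at $\beta$, $r^\gamma=0$ for
$\gamma\ne\alpha,\beta$, and $\|v-v^*\|\le2\omega$, where $v^*$ is admissible
at $\alpha$ with history $\pi$. The paths $\pi\gamma$, $\gamma\ne\alpha,\beta$,
are $\beta$-safe. Moreover, either $\pi$ is $\beta$-safe, or every
$\beta$-letter of $\xi$ has an $\alpha$-letter somewhere before it.
\end{enumerate}
The vector $h$ may have an arbitrarily small margin. The anchor allows us to
carry it along without any error.

\begin{proposition}\label{pieces}
If $r$ is a piece for $\xi$, then the product of the facet projections along
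$\xi$ maps $r$ into the closed convex pointed cone
\[\Omega=\Big\{r:\|r\|\le4\sum_\gamma N(r^\gamma)\Big\}.\]
\end{proposition}

\begin{proof}
We use induction on the length of $\xi$. Let $N(v)=1$. In all three cases
$v\in C(2)$, and Lemma \ref{model} applies.

\emph{Step 1: preparation.} For type I, let $v^*=v$ and let $\pi$ be its
history. The letters before the first $\alpha$-letter fix $r$, so we delete
them. Choose $\beta$ by Lemma \ref{safe}. In case (ii) choose the labelling so
that every $\beta$-letter of $\xi$ has a $\beta'$-letter before it. Then
$y^\beta(r)=\lambda M_{\beta\alpha}v=(1+O(\delta))\lambda h$, with $h$ as in
the definition of an anchor.

Let $t^*\ge1$ be the first time at which $N(v_t)\le\omega$ in the model. Before
that time $v_t\in C(3)$ and $N(v_t)>\omega$, so $r_t\in\Omega$ by Lemma
\ref{model}. We may therefore assume that $t^*$ exists. It suffices to write
$r_{t^*}$ as a sum of pieces for the rest of $\xi$. By Lemmas \ref{block} and
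\ref{model},
\begin{equation}\label{end}
v_{t^*}=\omega(n+O(\eps)),\qquad r^\alpha_{t^*}=\omega(n+O(\eps)).
\end{equation}

\emph{Step 2: the other components.} Let $t_1$ be the time of the first
$\alpha$-letter. We show that each $\gamma\ne\alpha$ falls under one of the
following cases, and we assign it to the first which applies.
\begin{enumerate}
\item[(A)] $\gamma=\beta$, and no $\beta$-letter occurs up to $t^*$.
\item[(B)] $\dist(\rho^\gamma_{t^*},\mc K_\gamma)=O(\eps\omega)$.
\item[(C)] The type is I or III, no $\gamma$-letter occurs between $t_1$ and
$t^*$, and $\rho^\gamma_{t^*}\in\mc K_\gamma+M_{\gamma\alpha}(v-v_{t^*})$.
\end{enumerate}
Recall that $P_{\gamma s}n=n+O(\eps)$ and $P_{\gamma s}w=O(\eps)$. At the
anchor of a piece of type II or III we have
\[\rho^\beta_0=2h-M_{\beta\alpha}v+O(\lambda)=n+O(1)w+O(\eps).\]
So if a $\beta$-letter occurs before $t_1$, then
$\rho^\beta_{t_1-1}\in\mc K_\beta$. Call such an anchor \emph{released}.

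Let the type be II, and let $\gamma$ be a released anchor or not an anchor.
Then $\dist(\rho^\gamma_{t_1-1},\mc K_\gamma)\le1/100$. The step $t_1$ adds a
vector of norm at most $1/100+O(\eps)$. Lemma \ref{filter}, started at $t_1$,
gives (B).

In all remaining situations, from time $t_1-1$ until the next $\gamma$-letter,
\[\rho^\gamma_t=\kappa+\zeta-M_{\gamma\alpha}v_t,\qquad\kappa\in\mc K_\gamma.\]
Here $\zeta=2h+O(\lambda)$ at an unreleased anchor of type II or III, and
$\zeta=M_{\gamma\alpha}v$ otherwise. If no further $\gamma$-letter occurs up to
$t^*$, we have (A) or (C). Otherwise, just after the first such letter,
\[\rho^\gamma_t\in\mc K_\gamma+\big(N(\zeta)-N(v_t)\big)n+O(\eps),\]
where $N(\zeta)\ge1-O(\eps)$ and $N(v_t)\le1+\eps$. Hence $\Delta_t=O(\eps)$ if
$N(v_t)\ge1/2$, and $\Delta_t=0$ if $N(v_t)<1/2$. Lemma \ref{filter}, started
at this time, gives (B).

\emph{Step 3: the summands.} For each $\gamma$ outside case (A), Lemma
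\ref{model} lets us write
\[r^\gamma_{t^*}=\lambda(\kappa_\gamma+p_\gamma+e_\gamma),\qquad
\kappa_\gamma\in\mc K_\gamma,\quad e_\gamma=O(\eps\omega).\]
Here $p_\gamma=0$ in case (B), while in case (C)
\[p_\gamma=M_{\gamma\alpha}(v-v_{t^*})=M_{\gamma\alpha}v^*+O(\omega).\]
Consider the nonzero vectors among
\begin{equation}\label{list}
\iota_\alpha r^\alpha_{t^*}+\lambda\sum_\gamma\iota_\gamma e_\gamma,\qquad
\lambda\iota_\gamma\kappa_\gamma,\qquad\lambda\iota_\gamma p_\gamma.
\end{equation}
The first is of type II, by (\ref{end}). A nonzero $\kappa_\gamma$ is
admissible with the one-letter history $\gamma$.

Since $\omega=\delta^4$, a nonzero $p_\gamma$ is admissible with history
$\pi\gamma$ as soon as $\mar(M_{\gamma\alpha}v^*)\ge\delta^3/3$. By Lemma
\ref{adm} this holds if $\pi\gamma$ is $\beta$-safe. It also holds if
$\gamma=\beta$. Indeed, $\beta$ is then the released anchor of a piece of type
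III, so $\pi$ is $\beta$-safe, and Lemma \ref{adm} applies to $v^*$. There
remains one \emph{exceptional} possibility: the type is I, case (ii) of Lemma
\ref{safe} holds, and $\gamma=\beta'$. Then no $\beta'$-letter has occurred up
to $t^*$. By our labelling no $\beta$-letter has occurred either, so $\beta$ is
in case (A).

\emph{Step 4: the decomposition.} If case (A) does not occur, then $r_{t^*}$ is
the sum of the vectors (\ref{list}), and these are pieces of types II and I.

Suppose that case (A) occurs. Choose the $\beta$-component of each vector in
(\ref{list}) so that, after normalization, it is anchored at $\beta$ with the
given $h$. This is possible because $\Sigma_{\beta\beta}=I$. The first vector
remains of type II. The nonexceptional others have $\beta$-safe histories, so
they become pieces of type III. So does the exceptional one. After
normalization its source is within $2\omega$ of a positive multiple of
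$M_{\beta'\alpha}v$, whose history is $\pi\beta'$. The paths $\pi\beta'\gamma$
are $\beta$-safe by Lemma \ref{safe}, and in the rest of $\xi$ every
$\beta$-letter has a $\beta'$-letter before it.

Subtract all these pieces from $r_{t^*}$. The difference $r'$ lies in
$\iota_\beta E$, so $r'=\iota_\beta y^\beta(r')$. No $\beta$-letter has
occurred, so $y^\beta(r_{t^*})=y^\beta(r)$ is a multiple of $\lambda h$ with
coefficient at least $1-O(\delta)$. For the subtracted pieces, $y^\beta$ is
also exactly a multiple of $\lambda h$, and the coefficients total
$O(\omega+\lambda T^2)=O(\omega)$. Hence $r'$ is a positive multiple of
$\iota_\beta h$, which is a piece of type I.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
One implication is Proposition \ref{neg}. For the other, let $\mc A$ be
nonnegative. Let $L$ be the closed convex cone generated by the pieces of type
I and their images under all products of facet projections. It is invariant
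under these projections. It has interior points, since it contains
$\sum_\alpha\iota_\alpha C(1/2)$. It contains no line, since $L\subset\Omega$
by Proposition \ref{pieces}. By Theorem \ref{facet}, $K$ is $L$-isotone.
\hfill$\Box$

\begin{remark}
We have not tried to minimize the dimensions in Corollaries
\ref{undec}--\ref{gram}. The least dimension in which each of these phenomena
occurs is left open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{GT} C.~S. G\"unt\"urk and N.~T. Thao.
Unrestricted iterations of relaxed projections in Hilbert space: regularity,
absolute convergence, and statistics of displacements. arXiv:1901.07516.

\bibitem{Ha} I.~Halperin.
The product of projection operators.
{\em Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

\bibitem{IN} G.~Isac and A.~B. N\'emeth.
Monotonicity of metric projections onto positive cones of ordered Euclidean
spaces. {\em Arch. Math.}, 46:568--576, 1986.

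\bibitem{MP} T.~Mejstrik and V.~Yu. Protasov.
Constructive solution of the common invariant cone problem. arXiv:2505.01229.

\bibitem{NN13} A.~B. N\'emeth and S.~Z. N\'emeth.
Lattice-like operations and isotone projection sets.
{\em Linear Algebra Appl.}, 439:2815--2828, 2013.

\bibitem{NN16a} A.~B. N\'emeth and S.~Z. N\'emeth.
Isotonic regression and isotonic projection. arXiv:1503.08458.

\bibitem{NN16} A.~B. N\'emeth and S.~Z. N\'emeth.
Order isotonicity of the metric projection onto a closed convex cone.
arXiv:1602.04743.

\bibitem{NZ} S.~Z. N\'emeth and G.~Zhang.
Extended Lorentz cones and mixed complementarity problems. arXiv:1405.7835.

\bibitem{NO} H.~Nishimura and E.~A. Ok.
Solvability of variational inequalities on Hilbert lattices.
{\em Math. Oper. Res.}, 37:608--625, 2012.

\bibitem{Pr} V.~Yu. Protasov.
When do several linear operators share an invariant cone?
{\em Linear Algebra Appl.}, 433:781--789, 2010.

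\bibitem{Ro} G.~Rote.
Probabilistic finite automaton emptiness is undecidable for a fixed automaton.
arXiv:2412.05198.

\bibitem{Ta} A.~Tarski.
{\em A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\end{thebibliography}

\end{document}
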